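\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,latexsym,amsmath,amsthm,mathrsfs}

\newcommand{\imp}{\to}
\renewcommand{\iff}{\leftrightarrow}
\newcommand{\Prop}{\mathscr{P}}
\newcommand{\Agnt}{\mathscr{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\DETL}{\mathsf{DETL}}
\newcommand{\RDETL}{\mathsf{RDETL}}
\newcommand{\ldetl}{L_{\mathsf{DETL}}}
\newcommand{\lrdetl}{L_{\mathsf{RDETL}}}
\newcommand{\may}[1]{\langle{#1}\rangle}
\renewcommand{\labelenumi}{(\alph{enumi})}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{fact}[definition]{Fact}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{A Short Completeness Proof for Logics of Temporal-Epistemic
  Actions with Normal Action Modalities}
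\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of soundness and completeness for Renne, Sack,
  and Yap's two theories of temporal action models, each taken with
  the distribution axiom for action modalities: $\DETL$, for all
  Kripke models with yesterday, and $\RDETL$, for the restricted
  (forest-like) models and restricted actions.  The proof for $\RDETL$
  treats ``yesterday'' as a partial function that respects epistemic
  arrows.  The canonical model has such a function, and attaching a
  counter to it gives a restricted model, so no filtration is needed.
  The distribution axiom is missing from the theories as printed, and
  we show that the printed theories are incomplete.  Our proof still
  applies to them for all formulas in which no action modality stands
  directly in front of another, conjunctions being disregarded.
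\end{abstract}

\section{Introduction}

Someone who speaks only of the last few days gives no hint of when, or
whether, time began.  Modal formulas are like this, and we use the
observation to give a short completeness proof for the \emph{Dynamic
Epistemic Temporal Logic} of Renne, Sack, and Yap \cite{RSY}.  They
axiomatize a minimal theory $\DETL$ \cite[Theorem~4.3]{RSY} and a
theory $\RDETL$ of ``restricted'' models, in which agents have perfect
recall and every world has a unique, finite past
\cite[Theorem~6.5]{RSY}.  The second result is the difficult one.  Its
proof passes the canonical model through four transformations and then
verifies six properties of the last model, a filtration.  We show that
five of the properties hold in the canonical model already, and that
one product with $\Nat$ keeps them and supplies the sixth.  The only
result we use without proof is the textbook canonical model theorem.

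The statements need one correction.  The axiom lists in \cite{RSY}
omit the usual distribution scheme for action modalities, and, read
literally, both completeness theorems are false.  We prove both
theorems, for their full languages and their original classes of
models, with this scheme added.  The same proof covers the printed
theories on the formulas we call unstacked, and we give a valid
formula outside this class that neither printed theory proves.

Section~\ref{section:system} recalls the syntax and semantics, and
Section~\ref{section:examples} gives two examples.
Section~\ref{section:proof-system} presents the axioms and treats the
minimal theory.  Section~\ref{section:preservation} proves two
preservation results, from which Section~\ref{section:restricted}
obtains the main theorem.  Section~\ref{section:connections}, on which
the main theorem does not depend, deals with the printed theories and
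with earlier proofs.

\section{The System}
\label{section:system}

The framework is that of \cite{RSY}, which adds temporal arrows to the
action models of \cite{BMS}.  Fix a finite nonempty set $\Agnt$ of
agents and a nonempty set $\Prop$ of letters.

\begin{definition}[Models and Language]
  A \emph{Kripke model} $M$ has a nonempty set $W^M$ of worlds, binary
  relations $\to_a$ (for $a\in\Agnt$) and $\leadsto$ on $W^M$, and a
  valuation $V^M:\Prop\to\wp(W^M)$.  An \emph{action model} $U$ has a
  finite nonempty set $W^U$ of events, relations $\to_a$ and
  $\leadsto$ on $W^U$, and a formula $\pre^U(s)$ for each event $s$.
  Worlds and events are both called \emph{states}.  If $x'\leadsto x$,
  then $x'$ is a \emph{yesterday} of $x$.  An event without a
  yesterday is a \emph{past state}.  The language $\ldetl$ is
  generated by
  \[
  \varphi ::= p \mid \lnot\varphi \mid \varphi\land\varphi \mid
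  \Box_a\varphi \mid [Y]\varphi \mid [U,s]\varphi\enspace,
  \]
  where $s\in W^U$ and the preconditions of $U$ have already been
  generated.  These preconditions count as subformulas of
  $[U,s]\varphi$.  The other Boolean connectives, $\top$, $\bot$, and
  $\may{Y}=\lnot[Y]\lnot$ are abbreviations.  A formula is
  \emph{static} if it contains no action modality $[U,s]$.
\end{definition}

\begin{definition}[Semantics]
  \label{definition:semantics}
  Letters and Boolean connectives are read as usual, and:
  \begin{itemize}
  \item $M,w\models\Box_a\varphi$ iff $M,v\models\varphi$ whenever
    $w\to_a v$;
  \item $M,w\models[Y]\varphi$ iff $M,v\models\varphi$ whenever
    $v\leadsto w$;
  \item $M,w\models[U,s]\varphi$ iff $M,w\not\models\pre^U(s)$ or
    $M[U],(w,s)\models\varphi$.
  \end{itemize}
  The worlds of $M[U]$ are the pairs $(w,s)$ with
  $M,w\models\pre^U(s)$, and $(w,s)$ has the same letters as $w$.
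  Among these pairs, $(w,s)\to_a(v,t)$ iff $w\to_a v$ and $s\to_a t$.
  The yesterdays of $(w,s)$ are the worlds $(w',s)$ with
  $w'\leadsto w$ if $s$ is a past state, and the worlds $(w,s')$ with
  $s'\leadsto s$ otherwise.  We write $\models\varphi$ if $\varphi$ is
  true at every world of every Kripke model.
\end{definition}

\begin{definition}[Restricted Models]
  Consider the following properties, each required for all states and
  all agents.
  \begin{itemize}
  \item \emph{Uniqueness of the Past}: $x$ has at most one yesterday.
  \item \emph{Knowledge of the Past}: if $x\to_a z$ and $x$ has a
    yesterday, then so does $z$.
  \item \emph{Knowledge of the Initial Time}: if $x\to_a z$ and $x$
    has no yesterday, then neither does $z$.
  \item \emph{Perfect Recall}: if $x'\leadsto x\to_a z$, then
    $x'\to_a z'\leadsto z$ for some $z'$.
  \item \emph{Depth-Definedness}: there is a longest chain
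    $x_0\leadsto\cdots\leadsto x_n=x$ among those in which $x_0$ has
    no yesterday.
  \item \emph{Persistence of Facts} (Kripke models): if
    $w'\leadsto w$, then $w'$ and $w$ have the same letters.
  \item \emph{History Preservation} (action models): if
    $s'\leadsto s$, then $\models\pre^U(s)\imp\pre^U(s')$; and if $s$
    is a past state, then $\models\pre^U(s)$ and the epistemic arrows
    of $s$ are just the loops $s\to_a s$.
  \end{itemize}
  A Kripke model or action model is \emph{restricted} if it has all
  the properties that apply to it.  The language $\lrdetl$ consists of
  the formulas all of whose action models, including those inside
  preconditions, are restricted.  We write $\models_\RDETL\varphi$ if
  $\varphi$ is true at every world of every restricted Kripke model.
\end{definition}

We call a Kripke model \emph{pre-restricted} if it has the properties
of a restricted model with the possible exception of
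depth-definedness.  Under uniqueness of the past, we write $yx$ for
the yesterday of $x$ when there is one.  We will use the properties in
the following form.

\begin{lemma}[Yesterday Function]
  \label{lemma:function}
  Assume uniqueness of the past.  Then depth-definedness says that
  every sequence $x,yx,yyx,\dots$ stops.  Knowledge of the past,
  knowledge of the initial time, and perfect recall together say:
  \begin{equation}
    \text{if $x\to_a z$, then neither has a yesterday, or both do and
      $yx\to_a yz$.}
    \tag{H}\label{eq:H}
  \end{equation}
\end{lemma}
\begin{proof}
  Every chain ending at $x$ is, read backward, an initial part of
  $x,yx,yyx,\dots$; this gives the first claim.  Each of the three
  properties is immediate from \eqref{eq:H}.  Conversely, \eqref{eq:H}
  follows from perfect recall if $x$ has a yesterday, and from
  knowledge of the initial time if it does not.
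\end{proof}

\section{Examples}
\label{section:examples}

The first example shows the obstacle to completeness and the way
around it.

\begin{example}
  Take one world $w$ with $w\leadsto w$ and $w\to_a w$ for all $a$.
  This model is pre-restricted and satisfies
  $\Sigma=\{\may{Y}^k\top\mid k\in\Nat\}$, which no world of a
  restricted model does.  Now replace $w$ by a chain of copies
  $w_0\leadsto w_1\leadsto\cdots$, each with its own epistemic loops.
  The chain is restricted, and $w_n$ satisfies $\may{Y}^k\top$ for
  $k\leq n$.  So $\Sigma$ is consistent in any finitary theory that is
  sound for restricted models, and the canonical model of such a
  theory cannot be restricted.  A single static formula, however,
  cannot tell $w$ from $w_n$ once $n$ is large.
\end{example}

The second example will show that the printed axioms need an addition.

\begin{example}
  \label{example:Z}
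  Let $Z$ have two events $0$ and $1$, with $\pre^Z(0)=\top$ and
  $\pre^Z(1)=\bot$.  Its arrows are $0\leadsto 1$ and the loops
  $0\to_a0$ and $1\to_a1$ for all $a$.  This action model is
  restricted.  Event $1$ can never occur, so $\models[Z,1]\varphi$ for
  every $\varphi$.  The formula $[Z,0]p$ is true exactly where $p$ is.
\end{example}

\section{Proof System and Completeness}
\label{section:proof-system}

\begin{figure}[ht]
  \begin{center}
    \renewcommand{\arraystretch}{1.2}
    \begin{tabular}{ll}
      \multicolumn{2}{c}{\textsc{Basic Schemes}}\\
      CL. & Instances of propositional tautologies\\
      $K_a$. &
      $\Box_a(\varphi\imp\psi)\imp(\Box_a\varphi\imp\Box_a\psi)$\\
      $K_Y$. & $[Y](\varphi\imp\psi)\imp([Y]\varphi\imp[Y]\psi)$\\[.4em]
      \multicolumn{2}{c}{\textsc{Reduction Schemes}}\\
      UA. & $[U,s]p\iff(\pre^U(s)\imp p)$ for $p\in\Prop$\\
      U$\land$. &
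      $[U,s](\varphi\land\psi)\iff([U,s]\varphi\land[U,s]\psi)$\\
      U$\lnot$. &
      $[U,s]\lnot\varphi\iff(\pre^U(s)\imp\lnot[U,s]\varphi)$\\
      U$\Box_a$. & $[U,s]\Box_a\varphi\iff
      (\pre^U(s)\imp\bigwedge_{t:\,s\to_a t}\Box_a[U,t]\varphi)$\\
      U$[Y]$. & $[U,s][Y]\varphi\iff(\pre^U(s)\imp[Y][U,s]\varphi)$
      for past states $s$\\
      & $[U,s][Y]\varphi\iff
      (\pre^U(s)\imp\bigwedge_{t:\,t\leadsto s}[U,t]\varphi)$
      for other $s$\\[.4em]
      \multicolumn{2}{c}{\textsc{Temporal Schemes}}\\
      UP. & $\lnot[Y]\varphi\imp[Y]\lnot\varphi$\\
      PF. & $[Y]p\iff(\lnot[Y]\bot\imp p)$ for $p\in\Prop$\\
      KP. & $\lnot[Y]\bot\imp\Box_a\lnot[Y]\bot$\\
      KI. & $[Y]\bot\imp\Box_a[Y]\bot$\\
      PR. & $[Y]\Box_a\varphi\imp\Box_a[Y]\varphi$\\[.4em]
      \multicolumn{2}{c}{\textsc{Rules}}
    \end{tabular}
    \[
    \frac{\varphi\imp\psi\quad\varphi}{\psi}\,\text{(MP)}\qquad
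    \frac{\varphi}{\Box_a\varphi}\,\text{(MN)}\qquad
    \frac{\varphi}{[Y]\varphi}\,\text{(YN)}\qquad
    \frac{\varphi}{[U,s]\varphi}\,\text{(UN)}
    \]
  \end{center}
  \caption{The schemes and rules of \cite{RSY}}
  \label{figure:theory}
\end{figure}

\begin{definition}[Theories]
  $\DETL$ has the basic schemes, reduction schemes, and rules of
  Figure~\ref{figure:theory}, in the language $\ldetl$.  $\RDETL$ has
  everything in the figure, in the language $\lrdetl$.  We obtain
  $\DETL^+$ and $\RDETL^+$ by adding, in the respective language, the
  distribution scheme
  \[
  K_U.\qquad
  [U,s](\varphi\imp\psi)\imp([U,s]\varphi\imp[U,s]\psi)\enspace.
  \]
\end{definition}

\begin{theorem}[Reduction]
  \label{theorem:reduction}
  In $\DETL^+$ and in $\RDETL^+$, each formula $\varphi$ of the
  theory's language is provably equivalent to a static formula
  $\varphi^\circ$.
\end{theorem}
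\begin{proof}
  Call a formula \emph{reducible} if it has a provable static
  equivalent.  The operators $\lnot$, $\land$, $\Box_a$, and $[Y]$
  respect provable equivalence, so they preserve reducibility.

  Suppose the preconditions of $U$ are reducible.  Then $[U,s]\psi$ is
  reducible for all static $\psi$ and all $s$, by induction on $\psi$.
  Indeed, the reduction scheme for $[U,s]\psi$ expresses it by means
  of the four operators above in terms of letters, $\pre^U(s)$, and
  formulas $[U,t]\chi$ with $\chi$ an immediate subformula of $\psi$.

  Now argue by induction on arbitrary formulas.  Only the case
  $[U,s]\varphi$ remains, with $\varphi$ and the preconditions of $U$
  reducible.  By UN and $K_U$,
  \begin{equation}
    \vdash[U,s]\varphi\iff[U,s]\varphi^\circ\enspace,
    \label{eq:replace}
  \end{equation}
  and we have just seen that the right side is reducible.
\end{proof}

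We use the canonical model theorem \cite[Section~4.2]{BRV} in the
following form.\footnote{The logics in \cite{BRV} are closed under
  uniform substitution, which we do not assume.  Our form follows from
  the case of the least normal logic: its maximal consistent sets that
  include $\Lambda$ are the maximal $\Lambda$-consistent sets, and by
  MN and YN they form a generated submodel of its canonical model.}

\begin{fact}[Canonical Model]
  \label{fact:canonical}
  Let $\Lambda$ be a consistent set of static formulas that contains
  the static instances of the basic schemes and is closed under MP,
  MN, and YN.  Let $\Omega$ be the Kripke model whose worlds are the
  maximal $\Lambda$-consistent sets of static formulas, with $p$ true
  at $\Gamma$ iff $p\in\Gamma$, and
  \[
  \Gamma\to_a\Delta \text{ iff }
  \{\varphi\mid\Box_a\varphi\in\Gamma\}\subseteq\Delta\enspace,\qquad
  \Delta\leadsto\Gamma \text{ iff }
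  \{\varphi\mid[Y]\varphi\in\Gamma\}\subseteq\Delta\enspace.
  \]
  For static $\varphi$, we have $\Omega,\Gamma\models\varphi$ iff
  $\varphi\in\Gamma$, and $\varphi\in\Lambda$ iff $\varphi$ belongs to
  every world of $\Omega$.
\end{fact}

The \emph{canonical model} of one of our theories is this model
$\Omega$, with $\Lambda$ the set of its static theorems.

\begin{theorem}[Soundness and Completeness for $\DETL^+$]
  \label{theorem:detl}
  For each $\varphi\in\ldetl$, we have $\DETL^+\vdash\varphi$ iff
  $\models\varphi$.
\end{theorem}
\begin{proof}
  The basic schemes, $K_U$, and the rules are sound directly from the
  truth clauses.  Consider a reduction scheme at $(M,w)$.  If
  $\pre^U(s)$ is false at $w$, both sides are true.  Otherwise
  $[U,s]\chi$ holds at $w$ iff $\chi$ holds at $(w,s)$, which gives
  UA, U$\land$, and U$\lnot$.  For the remaining schemes, note that
  $M,v\models[U,t]\varphi$ says that $\varphi$ holds at $(v,t)$ if
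  this pair is a world of $M[U]$.  So both sides of U$\Box_a$ say that
  $\varphi$ holds at every $\to_a$-successor of $(w,s)$, and both
  sides of the applicable form of U$[Y]$ say that $\varphi$ holds at
  every yesterday of $(w,s)$.

  If $\varphi$ is unprovable, then so is $\varphi^\circ$.  By
  Fact~\ref{fact:canonical}, $\varphi^\circ$ is false at a world of
  the canonical model, and by soundness so is $\varphi$.
\end{proof}

\section{Preservation Results}
\label{section:preservation}

We need two constructions of restricted models, one for soundness and
one for completeness.  In each case we write down the function $y$ and
apply Lemma~\ref{lemma:function}.

\begin{theorem}[Update]
  \label{theorem:update}
  If $M$ and $U$ are restricted and $M[U]$ has a world, then $M[U]$ is
  restricted.
\end{theorem}
\begin{proof}
  A world $(w,s)$ of $M[U]$ has at most one candidate for a yesterday:
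  \begin{equation}
    y(w,s)=
    \begin{cases}
      (w,ys) & \text{if $s$ has a yesterday,}\\
      (yw,s) & \text{if $s$ has no yesterday but $w$ does.}
    \end{cases}
    \label{eq:update}
  \end{equation}
  By history preservation, the candidate is a world of $M[U]$.  So the
  past is unique and facts persist.  Iterating $y$ runs through the
  past of $s$, then through the past of $w$, and stops.

  For \eqref{eq:H}, let $(w,s)\to_a(v,t)$.  If $s$ has a yesterday,
  then \eqref{eq:H} for $U$ gives $ys\to_a yt$, so
  $(w,ys)\to_a(v,yt)$.  Otherwise $t=s$ by history preservation.  Then
  \eqref{eq:H} for $M$ shows that either neither pair has a yesterday,
  or both do and $(yw,s)\to_a(yv,s)$.
\end{proof}

\begin{definition}[Clocked Model]
  For a Kripke model $M$, the model $M\times\Nat$ has the worlds
  $(w,n)$ with $w\in W^M$ and $n\geq0$.  The world $(w,n)$ has the
  same letters as $w$, and the arrows are
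  \[
  (w,n)\to_a(v,n)\text{ for }w\to_a v\enspace,\qquad
  (v,n)\leadsto(w,n+1)\text{ for }v\leadsto w\enspace.
  \]
\end{definition}

\begin{theorem}[Clock]
  \label{theorem:clock}
  Let $M$ be pre-restricted.
  \begin{enumerate}
  \item $M\times\Nat$ is restricted.
  \item If $\varphi$ is static and has at most $n$ occurrences of
    $[Y]$, then $M\times\Nat,(w,n)\models\varphi$ iff
    $M,w\models\varphi$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) We have $y(w,n)=(yw,n-1)$ if $n>0$ and $w$ has a yesterday, and
  there are no other yesterdays.  So the past is unique, facts
  persist, and iterating $y$ stops within $n$ steps.  An arrow
  $(w,n)\to_a(v,n)$ satisfies \eqref{eq:H} when $n=0$ because neither
  end has a yesterday, and when $n>0$ because $w\to_a v$ satisfies
  \eqref{eq:H}.

  (b) Use induction on $\varphi$, for all $w$ and $n$ at once.
  Letters and Boolean connectives are immediate, and so is $\Box_a$,
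  since each level copies the epistemic arrows of $M$.  If
  $\varphi=[Y]\psi$, then $n\geq1$, the yesterdays of $(w,n)$ are the
  pairs $(v,n-1)$ with $v\leadsto w$, and the induction hypothesis
  applies to $\psi$ at level $n-1$.
\end{proof}

\section{Completeness for Restricted Models}
\label{section:restricted}

\begin{theorem}[Soundness and Completeness for $\RDETL^+$]
  \label{theorem:main}
  For each $\varphi\in\lrdetl$, we have $\RDETL^+\vdash\varphi$ iff
  $\models_\RDETL\varphi$.
\end{theorem}
\begin{proof}
  \textsc{Soundness:} The axioms of $\DETL^+$ hold in all models, and
  MP, MN, and YN preserve truth throughout a model.  UN is sound by
  Theorem~\ref{theorem:update}.  The temporal schemes hold in every
  pre-restricted model.  There $[Y]\psi$ is true at $w$ iff $w$ has no
  yesterday or $\psi$ is true at $yw$.  This gives UP and, with
  persistence of facts, PF.  KP and KI follow from \eqref{eq:H}.  For
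  PR, suppose $[Y]\Box_a\psi$ holds at $w$, that $w\to_a v$, and that
  $v$ has a yesterday.  By \eqref{eq:H}, $yw$ exists and $yw\to_a yv$,
  so $\psi$ holds at $yv$.
  \medskip

  \textsc{The canonical model $\Omega$ is pre-restricted:} Let
  $\Delta\leadsto\Gamma$.  If $[Y]\psi\in\Gamma$, then
  $\psi\in\Delta$.  If $[Y]\psi\notin\Gamma$, then
  $[Y]\lnot\psi\in\Gamma$ by UP, so $\psi\notin\Delta$.  Hence the
  past is unique, and
  \[
  y\Gamma=\{\psi\mid[Y]\psi\in\Gamma\}
  \]
  whenever $\Gamma$ has a yesterday.  By Fact~\ref{fact:canonical}, it
  has one iff $\lnot[Y]\bot\in\Gamma$.  In that case PF gives
  $p\in y\Gamma$ iff $p\in\Gamma$, so facts persist.  For
  \eqref{eq:H}, let $\Gamma\to_a\Delta$.  By KP and KI, both sets have
  a yesterday or neither does.  If both do, then PR gives the second
  step in
  \[
  \Box_a\psi\in y\Gamma \;\Rightarrow\;
  [Y]\Box_a\psi\in\Gamma \;\Rightarrow\;
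  \Box_a[Y]\psi\in\Gamma \;\Rightarrow\;
  [Y]\psi\in\Delta \;\Rightarrow\;
  \psi\in y\Delta\enspace,
  \]
  and so $y\Gamma\to_a y\Delta$.
  \medskip

  \textsc{Completeness:} If $\varphi$ is unprovable, then so is its
  static equivalent $\varphi^\circ$
  (Theorem~\ref{theorem:reduction}).  Thus $\varphi^\circ$ is false at
  some world $\Gamma$ of $\Omega$.  Let $n$ be the number of
  occurrences of $[Y]$ in $\varphi^\circ$.  By
  Theorem~\ref{theorem:clock}, $\Omega\times\Nat$ is restricted and
  $\varphi^\circ$ is false at $(\Gamma,n)$.  By soundness, so is
  $\varphi$.
\end{proof}

\section{Connections with Previous Work}
\label{section:connections}

\subsection{The Theories as Printed}

Our completeness proofs use $K_U$ only to obtain \eqref{eq:replace}.
For reduction, \cite{RSY} appeals to the argument in \cite{DHK}.  That
argument handles consecutive action modalities by a composition axiom,
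which Figure~\ref{figure:theory} also lacks.  Wang and Cao \cite{WC}
discovered that omissions of this kind make axiomatizations of Public
Announcement Logic incomplete.  Part (b) below adapts their method of
non-standard semantics.

\begin{definition}[Unstacked Formulas]
  The \emph{conjuncts} of $\varphi\land\psi$ are those of $\varphi$
  and those of $\psi$; any other formula is its own only conjunct.  A
  formula is \emph{exposed} if one of its conjuncts begins with an
  action modality.  A formula is \emph{unstacked} if it has no
  subformula $[U,s]\varphi$ with $\varphi$ exposed.
\end{definition}

Every formula becomes unstacked when $\lnot\lnot$ is inserted after
each action modality, including those inside preconditions.

\begin{theorem}[Printed Theories]
  Let $T$ be $\DETL$ or $\RDETL$, and let ``valid'' refer to $\models$
  or $\models_\RDETL$ accordingly.
  \begin{enumerate}
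  \item $T$ is sound and proves every valid unstacked formula of its
    language.
  \item $T$ does not prove the valid formula $[Z,1][Z,0]p$, where $Z$
    is as in Example~\ref{example:Z}.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) $T$ is sound because $T^+$ is.  Write $\pi$ for $\pre^U(s)$, and
  suppose $T$ proves $\varphi\imp\psi$, that is,
  $\lnot(\varphi\land\lnot\psi)$.  By UN, U$\lnot$, and U$\land$, it
  proves $\pi\imp\lnot([U,s]\varphi\land[U,s]\lnot\psi)$.  By U$\lnot$
  again, it proves $\pi\imp([U,s]\varphi\imp[U,s]\psi)$.  If $\psi$ is
  not exposed, then $T$ also proves $\lnot\pi\imp[U,s]\psi$: the
  reduction scheme for each conjunct has a right side of the form
  $\pi\imp\chi$, and U$\land$ combines the conjuncts.  In that case
  $T$ proves $[U,s]\varphi\imp[U,s]\psi$.

  Static formulas are not exposed, so \eqref{eq:replace} can be
  derived from $\varphi\iff\varphi^\circ$ in $T$ whenever $\varphi$ is
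  not exposed.  Subformulas of unstacked formulas are unstacked.
  Hence the proof of Theorem~\ref{theorem:reduction} works in $T$ for
  unstacked formulas, and then so do the completeness proofs of
  Theorems~\ref{theorem:detl} and~\ref{theorem:main}.

  (b) Define $\Vdash$ by the clauses of
  Definition~\ref{definition:semantics}, evaluating preconditions by
  $\Vdash$ as well, with one exception:
  \begin{center}
    $M,w\Vdash[Z,1]\varphi$ iff $T$ proves each conjunct of $\varphi$\\
    that begins with an action modality.
  \end{center}
  For $\DETL$, let $\mathcal{C}$ be the class of all Kripke models.
  For $\RDETL$, let it be the class of models that have no epistemic
  arrows and satisfy uniqueness of the past and persistence of facts.
  In either case, $\mathcal{C}$ is closed under nonempty updates by
  the action models of the language, however preconditions are
  evaluated.  For $\RDETL$, this is because an update creates no
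  epistemic arrows here and \eqref{eq:update} still gives the only
  candidate for a yesterday.

  We show by induction on derivations that theorems of $T$ are
  $\Vdash$-true throughout $\mathcal{C}$.
  \begin{itemize}
  \item The basic schemes, MP, MN, and YN are checked as before.  So
    are the temporal schemes when $T=\RDETL$, since the models in
    $\mathcal{C}$ are then pre-restricted.
  \item The reduction schemes for modalities other than $[Z,1]$ are
    checked as in Theorem~\ref{theorem:detl}.  That check uses the
    action clause only for the modalities displayed in the scheme.
    None of these is $[Z,1]$, since $0$ is a past state of $Z$ whose
    only epistemic successor is itself.
  \item For $[Z,1]$, the scheme U$\land$ holds by the exceptional
    clause.  In every other reduction scheme, the left side is true by
    that clause and the right side is true because $\pre^Z(1)=\bot$.
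  \item UN for $[Z,1]$ is covered because conjuncts of theorems are
    theorems.  For the other modalities it follows from the closure of
    $\mathcal{C}$.
  \end{itemize}
  By soundness, $T$ does not prove $[Z,0]p$.  So $[Z,1][Z,0]p$ is
  $\Vdash$-false everywhere.  Since $\mathcal{C}$ is nonempty, this
  formula is not a theorem.
\end{proof}

\subsection{Earlier Proofs}

The closest argument to ours is the proof of \cite[Theorem~6.5]{RSY},
and we know of no later simplification of it.  It unravels the
canonical model along $\mathbb{Z}$, takes a generated submodel, trims
this to finitely many levels, and filters each level through its own
recursively defined set of formulas.  These sets are built to contain
enough instances of the temporal schemes to recover the properties of
restricted models in the quotient.

The counter in $M\times\Nat$ comes from that proof: it is the
unraveling and the trimming done in one step.  What we change is where
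the properties are checked.  In $\Omega$ every static instance of the
schemes is available, and \eqref{eq:H} survives the cut at level $0$
because the two ends of an epistemic arrow lose their yesterdays
together.  This removes the generated submodel, the closure sets, the
filtration, and the verifications in the quotient.  Four
truth-preservation inductions become one.  Likewise, formula
\eqref{eq:update} gives the case of \cite[Theorem~5.2]{RSY} that
soundness requires without any induction on depth.  That theorem also
treats the properties one at a time, which we do not need.

The other ingredients are standard.  Theorem~\ref{theorem:reduction}
is the usual inside-out reduction; see \cite{WC}.  The calculation
showing $y\Gamma\to_a y\Delta$ is a version, for a partial function,
of the proof that the canonical ``next'' function is monotone in
dynamic topological logic \cite{ADN}; see also
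\cite[Section~4]{FM}.  Previous-time operators were added to Dynamic
Epistemic Logic by Yap \cite{Yap} and Sack \cite{Sack08,Sack10}.  The
completeness proof in \cite{Sack10} also uses filtration and
unraveling, but it concerns a language with common knowledge, about
which we make no claim.

\begin{remark}
  The filtration in \cite{RSY} has the side benefit of producing a
  finite countermodel.  If one is wanted, the usual selection method
  \cite[Section~2.3]{BRV} provides it.  Let a static formula $\psi$
  with $k$ occurrences of belief modalities be false at a world $w$ of
  a restricted model.  Put $X_0=\{w,yw,\dots\}$.  To form $X_{i+1}$,
  take for each $x\in X_i$ and each subformula $\Box_a\chi$ of $\psi$
  false at $x$ one $\to_a$-successor of $x$ at which $\chi$ is false,
  together with its whole past.  Each $X_i$ is finite and closed under
  $y$.  Take as worlds the pairs $(x,i)$ with $x\in X_i$ and
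  $i\leq k$, with the letters of $x$, with $y(x,i)=(yx,i)$, and with
  $(x,i)\to_a(z,i+1)$ for $x\to_a z$.  This finite model is restricted
  by Lemma~\ref{lemma:function}.  By induction, a subformula of $\psi$
  with at most $k-i$ occurrences of belief modalities has the same
  truth value at $(x,i)$ as at $x$; the chosen successors handle the
  false formulas $\Box_a\chi$.  So $\psi$ is false at $(w,0)$.
\end{remark}

\section{Conclusion}

With the distribution scheme for action modalities in place,
completeness for restricted models rests on three observations.  The
reduction schemes eliminate actions.  The temporal schemes make
yesterday a partial function on the canonical model that respects
letters and epistemic arrows.  Finally, a counter gives every world a
finite past, and a formula cannot detect the counter if it starts high
enough.  The last observation depends on each static formula looking
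back a bounded number of steps, so an operator such as ``at all
earlier times'' would call for a different argument.

\end{document}
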